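# Optimal Rates for Nonconvex Decentralized Stochastic Bilevel Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel optimization on $K$ networked workers when the lower-level loss satisfies only the Polyak–Łojasiewicz (PL) condition and the gradient noise has only a finite moment of order $s\in(1,2]$. Write $s'=s/(s-1)$. Zhang, Zhang, Liang and Gao find an $\epsilon$-stationary point with $O(\epsilon^{-5s'/2}/K)$ samples per worker, using mean-square smoothness. We reduce this to $O(\epsilon^{-\max\{4,s'\}}/K)$ under weaker assumptions, with a single-loop first-order algorithm that uses no clipping. If the lower-level sample Hessians are Lipschitz in mean square, the algorithm attains the optimal single-level rate, which is $O(\epsilon^{-3}/K)$ for finite variance. We prove matching lower bounds for randomized algorithms, and we show that the number of communication rounds is optimal up to a factor $\log K$.

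## 1 Introduction

In a bilevel problem, an upper-level loss is evaluated at a minimizer of a lower-level loss. Hyperparameter tuning and model pruning are typical examples. In such applications the lower-level loss is often nonconvex, the gradient noise may have infinite variance, and the data may be spread over a peer-to-peer network.

Zhang, Zhang, Liang and Gao [1] gave the first guarantee covering all three features. For a PL lower level with condition number $\kappa$, smoothness $\ell$, noise level $\sigma$ and spectral gap $1-\lambda$, their Theorem 4.1 requires
$$T=O\left(\frac{(\kappa^4\ell\sigma)^{5s'/4}}{(1-\lambda)^2K\,\epsilon^{5s'/2}}\right) \tag{1.1}$$
iterations with constant batch size. At $s=2$ this is the rate $\epsilon^{-5}$ of Kwon et al. [2], which is the best we know of for PL lower levels with singular Hessians. Whether the single-level rate $\epsilon^{-3}$ is attainable is recorded in [1] as an open problem.

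There are three obstacles to a faster rate.

1. **The penalty amplifies noise.** Penalty methods subtract lower-level gradients at two points and divide by $\delta\asymp\epsilon$. The noise cancels if the points are $O(\delta)$ apart. Under the PL condition they can drift apart along the set of minimizers.
2. **There is no unique target to track.** Faster methods for strongly convex lower levels follow the lower-level solution and the solution of a linear system. Here neither is unique, and the kernel of the system moves with the iterates.
3. **Heavy tails enter the consensus error,** where second-moment arguments are unavailable.

We replace the second lower-level point by a multiplier, which weight decay keeps bounded. We measure its error by an envelope over the whole set of lower-level solutions, and we bound consensus errors using first moments only. The table shows the resulting dependence on $\epsilon$ and $K$, omitting logarithms in earlier work.

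| Work | Lower level | Sample smoothness | Noise moment | Samples per worker |
|---|---|---|---|---|
| [8, 9, 10] | strongly convex | gradients | $2$ | $\epsilon^{-4}$ |
| [7] | strongly convex | gradients, Hessians | $2$ | $\epsilon^{-3}$ |
| [2] | PL | gradients | $2$ | $\epsilon^{-5}$ |
| [1] | PL | gradients | $s$ | $\epsilon^{-5s'/2}/K$ |
| **Theorem 4.1** | PL | gradients | $s$ | $\epsilon^{-\max\{4,\,s'\}}/K$ |
| **Theorem 4.1** | PL | gradients, Hessians | $s$ | $\epsilon^{-\max\{2+s'/2,\,s'\}}/K$ |
| **Theorem 4.2** | PL | none | $s$ | $\epsilon^{-2-2s'}/K$ |

**Theorem 4.3 shows that each of the last three rates is optimal.** This answers the open problem: $\epsilon^{-3}$ is impossible under mean-square smoothness of gradients alone, and it is attained when the sample Hessians are also Lipschitz in mean square.

## 2 Related Work

### 2.1 Decentralized Stochastic Bilevel Optimization

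For strongly convex lower levels, Dagréou et al. [6] update the two variables and a multiplier simultaneously, and [14] studies a decentralized method of this kind. Yang, Xiao and Ji [7] add projection, finite differences and variance reduction. Their method is the closest ancestor of ours.

Under mean-square smoothness, the strongly convex rate is $\epsilon^{-4}$ [8, 9], recently sharpened to $\kappa^9\epsilon^{-4}$ [10]. The $\Omega(\epsilon^{-4})$ bound of [8] concerns oracles that are reliable only near the lower-level solution. For globally unbiased oracles without sample smoothness, $\epsilon^{-6}$ is now known to be optimal [11, 12]; see also [13]. From [11, 12] we take the idea of hiding the next link of a hard chain in a small lower-level coupling.

For PL lower levels, regularity of the hyper-objective and the pseudoinverse formula for its gradient come from [2, 3]. Xiao, Lu and Chen [4] use the same Lagrangian as we do, with exact Hessian-vector products. Huang [5] assumes a nonsingular Hessian at the minimizer. The decentralized method of [15] treats nonconvex lower levels through a relaxed problem.

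### 2.2 Stochastic Optimization under Heavy-Tailed Noise

Normalized momentum [22] converges under heavy tails without clipping [16], and decentralized versions appear in [18, 19]. For single-level problems under mean-square smoothness, Fradin et al. [17] obtain the complexity $\epsilon^{-s'}+\epsilon^{-2-s'/2}$, with a matching lower bound for zero-respecting algorithms. Liu and Luo [20] obtain $\tilde O(\epsilon^{-2-2s'})$ for bilevel problems on one machine, using clipping and strong convexity.

## 3 Problem Setup

### 3.1 Problem Definition

Let $w=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Worker $k$ can sample gradients of $f^{(k)}(w)=\mathbb E f^{(k)}(w;\xi)$ and $g^{(k)}(w)=\mathbb E g^{(k)}(w;\zeta)$. With $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$, the goal is to find a point with $\mathbb E\|\nabla\Phi\|\le\epsilon$, where
$$\Phi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_y g(x,y),\qquad g^*(x)=\min_yg(x,y).$$
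We write $\nabla_1,\nabla_2$ for the gradients in $x$ and $y$.

### 3.2 Lagrangian Reformulation

Under the PL condition, $y\in Y^*(x)$ exactly when $\nabla_2g(x,y)=0$. The Lagrangian of this constraint is
$$\mathcal L(w,v)=f(w)+\langle\nabla_2g(w),v\rangle,\qquad \nabla_w\mathcal L(w,v)=\nabla f(w)+\nabla^2g(w)(0,v).$$
We approximate the Hessian term by two gradients of the same sample:
$$D^{(k)}(w,v;\zeta)=\frac{\nabla g^{(k)}(x,y+\delta v;\zeta)-\nabla g^{(k)}(x,y;\zeta)}{\delta}.$$
Its mean is denoted $D^{(k)}(w,v)$. The points $y+\delta v$ and $y$ correspond to the two lower-level variables in [1].

### 3.3 Assumptions

**Assumption 3.1.** The maps $\nabla f^{(k)}$, $\nabla g^{(k)}$ and $\nabla^2g^{(k)}$ are $\ell$-Lipschitz, $\|\nabla_2f\|\le\ell$, and $\inf\Phi>-\infty$. Each $Y^*(x)$ is nonempty, and $\|\nabla_2g(x,y)\|^2\ge2\mu(g(x,y)-g^*(x))$ for some $0<\mu\le\ell$. The function $f(x,\cdot)$ is constant on $Y^*(x)$.

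The last condition is weaker than the requirement in [1, 2, 3] that $g+\delta f$ be $\mu$-PL for small $\delta$. For $y,y'\in Y^*(x)$, that requirement gives $\delta(f(x,y)-f(x,y'))\le\delta^2\ell^2/(2\mu)$, and letting $\delta\to0$ proves constancy. The converse fails for $g=y_1^2/2$ and $f=\sin y_1\sin y_2$, where $g+\delta f$ has a saddle at the origin.

**Assumption 3.2 (Heavy-tailed noise).** Samples are independent across draws and workers. The stochastic gradients of $f^{(k)}$ and $g^{(k)}$ are unbiased, and their errors have $L^s$ norm at most $\sigma$, where $s\in(1,2]$ and $\sigma>0$.

**Assumption 3.3 (Sample smoothness of order $r\in[1,2]$).** For all $w,w'$,
$$\|\nabla f^{(k)}(w;\xi)-\nabla f^{(k)}(w';\xi)\|_{L^2}\le\ell\|w-w'\|,$$
and likewise for $g^{(k)}$. If $r>1$, the samples $g^{(k)}(\cdot;\zeta)$ are also $C^2$, with
$$\|\nabla^2g^{(k)}(w;\zeta)-\nabla^2g^{(k)}(w';\zeta)\|_{L^r}\le\ell\|w-w'\|.$$

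The case $r=1$ asks nothing of sample Hessians and covers the setting analyzed in [1]. That paper states gradient smoothness with a first moment, but its gradient-error bounds use the second moment. Theorems 4.2 and 4.3 also settle the first-moment version.

**Assumption 3.4.** The matrix $E$ is symmetric, nonnegative, doubly stochastic and supported on the communication graph. With $\Pi=\mathbf 1\mathbf 1^\top/K$, it satisfies $\lambda:=\|E-\Pi\|_2<1$.

**Notations.** A bar denotes an average over workers. Let $\kappa=\ell/\mu$, and let $\mathsf n(p)=p/\|p\|$ with $\mathsf n(0)=0$. For the starting point $w_0=(x_0,y_0)$, put
$$\Delta=\Phi(x_0)-\inf\Phi+\kappa^2\big(g(w_0)-g^*(x_0)\big)+\mu,$$
$$G_{\rm init}=\sigma+\max_k\big(\|\nabla f^{(k)}(w_0)\|+\|\nabla_2g^{(k)}(w_0)\|\big).$$

## 4 Decentralized Normalized Lagrangian Algorithm with Variance Reduction

### 4.1 Algorithm Design

The algorithm mixes with a symmetric matrix $W$ satisfying $W\mathbf 1=\mathbf 1$. The network enters the analysis through
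$$\chi=\sum_{j\ge1}\|W^j-\Pi\|_\infty,\qquad \tau=1+\chi,$$
where $\|\cdot\|_\infty$ is the largest absolute row sum. Lemma A.5 provides two choices.

- *Plain gossip* uses $W=E$ and has $\tau=O(\log(2K)/(1-\lambda))$.
- *Accelerated gossip* [24] uses $O(\log(2K)/\sqrt{1-\lambda})$ rounds per multiplication by $W$ and has $\chi\le K^{-1/2}$.

**Algorithm 1.** Every worker starts from $w_0$, with $v_0=0$ and $p_{-1}=u_{-1}=0$. For $t=0,\dots,T-1$, worker $k$ performs the steps below. Its superscript is omitted in Steps 2 and 3.

1. **Sample.** Draw $B$ samples, or $B_0$ if $t=0$. A hat denotes the average over this batch.
2. **Estimate.** Let $w_t^-=w_{t-1}$ if $r>1$, and $w_t^-=w_t$ if $r=1$. Omitting the second terms when $t=0$, set
$$\begin{aligned}
a_t&=\nabla\hat f(w_t)+(1-\gamma_1)\big(a_{t-1}-\nabla\hat f(w_{t-1})\big),\\
b_t&=\hat D(w_t,v_t)+(1-\gamma_2)\big(b_{t-1}-\hat D(w_t^-,v_{t-1})\big),\\
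c_t&=\nabla_2\hat g(w_t)+(1-\gamma_1)\big(c_{t-1}-\nabla_2\hat g(w_{t-1})\big).
\end{aligned}$$
3. **Combine.** Form $u_t=(a_t+b_t,\,c_t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^{d_2}$. Label the three blocks $x,v,y$, in this order.
4. **Track.** Set $p_t^{(k)}=\sum_jW_{kj}\big(p_{t-1}^{(j)}+u_t^{(j)}-u_{t-1}^{(j)}\big)$.
5. **Update.**
$$\begin{aligned}
x_{t+1}^{(k)}&=\textstyle\sum_jW_{kj}\big(x_t^{(j)}-\eta_x\mathsf n(p_t^{x,(j)})\big),\\
y_{t+1}^{(k)}&=\textstyle\sum_jW_{kj}\big(y_t^{(j)}-\eta_y\mathsf n(p_t^{y,(j)})\big),\\
v_{t+1}^{(k)}&=\textstyle\sum_jW_{kj}\big((1-\frac{\eta_v}{2\kappa})v_t^{(j)}-\eta_v\mathsf n(p_t^{v,(j)})\big).
\end{aligned}$$

The estimators are of STORM type [21], and each sample is evaluated at no more than four points. We use two momentum parameters because $b_t$ has finite variance even when $a_t$ and $c_t$ do not. The normalized step with weight decay is a Frank–Wolfe step on a ball, as in [23].

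### 4.2 Convergence Rate

Define
$$N_1=\Big(\frac{\kappa^3\sigma}{\epsilon}\Big)^{s'},\quad N_2=\Big(\frac{\kappa^2\ell}{\epsilon}\Big)^2,\quad S=\sqrt{N_1}+\sqrt{N_2}+\frac{N_2^{1/r}}{\kappa},\quad T_0=\frac{\kappa^4\ell\Delta}{\epsilon^2}.$$

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold, and let $0<\epsilon\le\min\{\ell,\kappa\ell\Delta/G_{\rm init}\}$. Set*
$$\gamma_i=\min\Big\{1,\frac{KB}{N_i}\Big\},\qquad B_0=\max\Big\{B,\Big\lceil\frac{N_1}K\Big\rceil\Big\},\qquad \delta=\frac{\epsilon}{\kappa^3\ell},$$
$$\eta_x=\frac{\epsilon}{3200\,\kappa^4\ell\,\tau\,(\tau+\frac S{KB})},\qquad \eta_y=2\kappa\eta_x,\qquad \eta_v=3200\kappa^2\eta_y,\qquad T=\Big\lceil\frac{\Delta}{\eta_x\epsilon}\Big\rceil.$$
*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\bar x_t)\|\le C\epsilon$, with an absolute constant $C$, in both of the following cases.*

*(a) Accelerated gossip with $B=\lceil S/K\rceil$. The algorithm uses*
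$$O\Big(\frac{N_1+T_0S}{K}+T_0\Big)\text{ samples per worker}\quad\text{and}\quad O\Big(\frac{T_0\log(2K)}{\sqrt{1-\lambda}}\Big)\text{ rounds}.$$

*(b) Plain gossip with $B=1$, provided $\epsilon$ is small enough that $K\tau\le\sqrt{\min\{N_1,N_2\}}$. The number of iterations is*
$$T=O\Big(\frac{T_0S\log(2K)}{(1-\lambda)K}\Big).$$

**Theorem 4.2.** *In Theorem 4.1, drop Assumption 3.3. Use accelerated gossip, $\gamma_1=\gamma_2=1$ and $B=B_0=\lceil(\kappa^4\ell\sigma/\epsilon^2)^{s'}/K\rceil$, and replace $S$ by $0$ in $\eta_x$. Then the same accuracy is reached with $O(T_0B)$ samples per worker and the round bound of Theorem 4.1(a).*

For the lower bounds we use the multi-point oracle of [26]. A query names up to four points, and the oracle returns the gradients of one fresh sample at those points. Algorithms may be randomized and adaptive, and their budgets do not depend on the dimension.

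**Theorem 4.3.** *Let $\ell=2$, $\mu=\frac12$ and $\sigma,\Delta\ge1$, and let $\epsilon$ be sufficiently small. Consider algorithms that achieve $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance obeying Assumptions 3.1–3.4 with these bounds. Implied constants may depend on $s$.*

*(a) The total number of samples must be*
$$\Omega\Big(\Big(\frac\sigma\epsilon\Big)^{s'}+\frac{\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{s'/2}+\frac{\Delta}{\epsilon^{2+2/r}}\Big).$$

*(b) If both inequalities in Assumption 3.3 are imposed only in $L^1$, it must be $\Omega(\Delta\epsilon^{-2}(\sigma/\epsilon^2)^{s'})$.*

*(c) Suppose that, as in [1], the sample Hessians of both $f$ and $g$ must also be Lipschitz in $L^1$ and $g+\delta f$ must be $\mu$-PL. For fixed $\sigma,\Delta$ and any fixed $\vartheta>0$, part (a) with $r=1$ and part (b) remain true up to a factor $\epsilon^\vartheta$.*

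*(d) On a path of $K\in3\mathbb N$ workers with $1-\lambda\asymp K^{-2}$, the number of rounds must be $\Omega(\Delta\epsilon^{-2}/\sqrt{1-\lambda})$, even with exact gradients.*

These theorems have the following consequences for small $\epsilon$.

1. **The exponent in (1.1) improves for every $s$.** For $r=1$ it falls from $5s'/2$ to $\max\{4,s'\}$. At $s=2,\frac32,\frac43$, the exponents $5,\,7.5,\,10$ all become $4$. Theorem 4.1(b) achieves this with the constant batch size and plain gossip of [1].
2. **The optimal number of samples per worker is**
$$\Theta\big(K^{-1}\epsilon^{-\max\{s',\ 2+s'/2,\ 2+2/r\}}\big),$$
whatever the graph. It equals the single-level rate of [17] exactly when $rs'\ge4$.
3. **The dependence on $\kappa$ improves.** For $s=2$, $r=1$ and $\Delta=O(1)$, the total is $O(\kappa^7\epsilon^{-4})$, against $O(\kappa^{10}\epsilon^{-5})$ in [1]. Taking $\Delta=O(1)$ asks for an initial lower-level gap $O(\kappa^{-2})$, whereas [1] asks for a gap at most $\delta$. The strongly convex bound of [10] is $O(\kappa^9\epsilon^{-4})$, although it controls $\mathbb E\|\nabla\Phi\|^2$ and needs sample smoothness only for $g$.
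4. **Second moments are necessary in [1].** With first-moment smoothness the optimal exponent is $2+2s'$, which exceeds $5s'/2$ when $s>4/3$.

### 4.3 Proof Sketch

At each lower-level solution $m$, the multiplier should minimize a convex quadratic, which may be degenerate. The square root $Q(m,v)$ of its suitably scaled optimality gap is Lipschitz in $m$ when $v$ is bounded. Our potential is the minimum of $Q(m,v)^2+O(\kappa^2)\|w-m\|^2$ over all solutions $m$. It avoids choosing a branch of solutions, and a normalized step in $v$ decreases it.

This gives a pathwise bound on the hypergradient that is linear in the estimation errors and contains no factor $1/\delta$. First moments of those errors then suffice. Appendix A gives the details, and Appendix B proves the lower bounds.

## 5 Conclusion

We have determined the optimal dependence of the sample complexity on $\epsilon$ and $K$ for decentralized bilevel problems with a PL lower level and heavy-tailed noise. Our hard instances have strongly convex lower levels, so relaxing strong convexity to Assumption 3.1 costs nothing in these parameters. The optimal power of $\kappa$ and the factor $\log K$ in communication remain open. The parameters of the algorithm depend on the problem constants, and we have not tested it experimentally.

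## References

1. X. Zhang, Y. Zhang, H. Liang, H. Gao. Nonconvex decentralized stochastic bilevel optimization under heavy-tailed noise. arXiv:2509.15543.
2. J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR 2024.
3. L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT 2024.
4. Q. Xiao, S. Lu, T. Chen. A generalized alternating method for bilevel learning under the Polyak–Łojasiewicz condition. NeurIPS 2023.
5. F. Huang. On momentum-based gradient methods for bilevel optimization with nonconvex lower-level. arXiv, 2023.
6. M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS 2022.
7. Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS 2023.
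8. J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML 2024.
9. Z. Gu, Q. Wu, J. Yang. SGHA: a single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211.
10. X. Chen, M. Yang, Q. Hu, T. Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290.
11. Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
12. L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
13. H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.
14. Y. Zhang, M. T. Thai, J. Wu, H. Gao. On the communication complexity of decentralized stochastic bilevel optimization. arXiv:2311.11342.
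15. Y. Ma, X. Wang, W. Yao, J. Zhang. SUN-DSBO: a structured unified framework for nonconvex decentralized stochastic bilevel optimization. arXiv:2601.22682.
16. Z. Liu, Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. ICLR 2025.
17. A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
18. S. Yu, D. Jakovetić, S. Kar. Decentralized nonconvex optimization under heavy-tailed noise: normalization and optimal convergence. arXiv:2505.03736.
19. M. Wang, Z. Liu, L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435.
20. Z. Liu, L. Luo. Stochastic bilevel optimization with heavy-tailed noise. arXiv, 2025.
21. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS 2019.
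22. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML 2020.
23. T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML 2025.
24. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML 2017.
25. Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML 2021.
26. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
27. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
28. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD 2016.

## Appendix A. Main Proof

Sections A.1 and A.2 are deterministic and reduce the theorems to bounds on estimation errors. Sections A.3–A.5 prove those bounds, and Section A.6 combines them.

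### A.1 Supporting Terminologies and Lemmas

Dividing the losses and $\epsilon$ by $\ell$ does not change the iterates. We therefore assume $\ell=1$, $\mu=1/\kappa$ and $\epsilon\le1$. The step sizes then satisfy $\tau\eta_v\le2$. The symbol $\lesssim$ hides absolute constants. We repeatedly use that $\nabla_w\mathcal L(\cdot,v)$ is $(1+\|v\|)$-Lipschitz.

**Lemma A.1** ([28], Appendix A). *The PL condition implies $\operatorname{dist}(y,Y^*(x))^2\le2\kappa(g(x,y)-g^*(x))\le\kappa^2\|\nabla_2g(x,y)\|^2$.*

In particular, every $y\in Y^*(x)$ is within $\kappa\|x'-x\|$ of $Y^*(x')$.

**Lemma A.2** ([16], followed by Jensen's inequality). *For Euclidean martingale differences $Z_i$ and $q\in(1,2]$,*
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\sqrt2\Big(\sum_i\mathbb E\|Z_i\|^q\Big)^{1/q}.$$

For $q=1$ this inequality holds for arbitrary random vectors.

Let $\mathcal M=\{w:\nabla_2g(w)=0\}$, which is closed. For $m\in\mathcal M$, put $H_m=\nabla^2_{22}g(m)$ and $v_m=-H_m^\dagger\nabla_2f(m)$. The next lemma rederives facts from [2, 3] under our weaker assumption.

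**Lemma A.3.** *Let $m=(x,y)\in\mathcal M$.*

1. *The nonzero eigenvalues of $H_m$ lie in $[1/\kappa,1]$. Hence $\|v_m\|\le\kappa$.*
2. *For every $v$, $\nabla_2\mathcal L(m,v)=H_m(v-v_m)$.*
3. *$\Phi$ is differentiable, and $|\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle|\le2\kappa^3\|x'-x\|^2$.*
4. *For every $v$, $\|\nabla_1\mathcal L(m,v)-\nabla\Phi(x)\|\le\kappa\|\nabla_2\mathcal L(m,v)\|$.*

*Proof.* (1) We have $0\preceq H_m\preceq I$. Expanding the PL inequality at $y+tu$ as $t\to0$ gives $\|H_mu\|^2\ge\kappa^{-1}\langle u,H_mu\rangle$.

(2) Let $u\in\ker H_m$. Then $\nabla_2g(x,y+tu)=O(t^2)$, so $Y^*(x)$ contains a point $y+tu+O(t^2)$. Constancy of $f$ on $Y^*(x)$ gives $\langle\nabla_2f(m),u\rangle=0$. Thus $\nabla_2f(m)=-H_mv_m$.

(3) Choose $m'=(x',y')\in\mathcal M$ with $\|y'-y\|\le\kappa\|x'-x\|$. We have $\Phi(x')=\mathcal L(m',v_m)$, $\Phi(x)=\mathcal L(m,v_m)$ and $\nabla_2\mathcal L(m,v_m)=0$. Taylor's formula gives the claim with $\nabla\Phi(x)=\nabla_1\mathcal L(m,v_m)$, since $\frac12(1+\kappa)(1+\kappa^2)\le2\kappa^3$.

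(4) For the same $m'$ and $u\in\ker H_m$,
$$0=\langle u,\nabla_2g(m')\rangle=\langle\nabla_{12}^2g(m)u,x'-x\rangle+O(\|x'-x\|^2).$$
So $\nabla^2_{12}g(m)$ vanishes on $\ker H_m$. The difference in (4) is therefore $\nabla^2_{12}g(m)(v-v_m)=\nabla^2_{12}g(m)H_m^\dagger\nabla_2\mathcal L(m,v)$. ∎

Define
$$Q(m,v)=\kappa^{-1/2}\|H_m^{1/2}(v-v_m)\|,\qquad V(w,v)=\frac\kappa2\min_{m\in\mathcal M}\big\{Q(m,v)^2+1600\kappa^2\|w-m\|^2\big\}.$$
Lemma A.3 gives $Q(m,v)\le\|\nabla_2\mathcal L(m,v)\|$ for every $v$.

**Lemma A.4.** *Let $\|v\|\le2\kappa$. Then $Q(\cdot,v)$ is $6\kappa$-Lipschitz on $\mathcal M$. The minimum defining $V(w,v)$ is attained, and every minimizer $m$ satisfies*
$$\kappa\|w-m\|\le2\kappa^2\|\nabla_2g(w)\|+\tfrac1{60}\|\nabla_2\mathcal L(m,v)\|. \tag{A.1}$$

*Proof.* Take $m,m'\in\mathcal M$, and write $h=\|m-m'\|$ and $Q=Q(m,v)$. Let $u$ be $v_m$ plus the projection of $v$ onto $\ker H_m$. Then $\|u\|\le3\kappa$ and $\nabla_2\mathcal L(m,u)=0$, so
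$$Q(m',u)\le\|\nabla_2\mathcal L(m',u)\|\le4\kappa h.$$
The vector $v-u$ is the projection of $v-v_m$ onto the range of $H_m$. Hence $\|v-u\|\le\min\{3\kappa,\kappa Q\}$, and
$$\kappa^{-1}\|H_{m'}^{1/2}(v-u)\|^2\le Q^2+\kappa^{-1}h\|v-u\|^2\le Q^2+3\kappa hQ\le(Q+2\kappa h)^2.$$
The triangle inequality gives $Q(m',v)\le Q+6\kappa h$. Continuity and coercivity then give a minimizer.

Now let $m$ be a minimizer and $d=\|w-m\|$. Choose $\pi\in\mathcal M$ with $\|w-\pi\|\le\kappa\|\nabla_2g(w)\|$. If $d\le2\|w-\pi\|$, then (A.1) holds. Otherwise $\|m-\pi\|\le\frac32d$, and comparison with $\pi$ gives
$$Q^2+1600\kappa^2d^2\le(Q+9\kappa d)^2+400\kappa^2d^2.$$
Thus $1119\kappa d\le18Q$, which again implies (A.1). ∎

**Lemma A.5.** *Both choices of $W$ in Section 4.1 have the stated properties.*

*Proof.* For plain gossip, sum the bound $\|E^j-\Pi\|_\infty\le\min\{2,\sqrt K\lambda^j\}$.

For accelerated gossip, take $W=E$ if $\lambda=0$. Otherwise let $W=C_q(E/\lambda)/C_q(1/\lambda)$, where $C_q$ is the Chebyshev polynomial of degree $q=\lceil\log_2(4K)/\sqrt{1-\lambda}\rceil$. Since $C_q(1/\lambda)\ge\frac12(1+\sqrt{1-\lambda})^q\ge2K$, we have $\|W-\Pi\|_2\le1/(2K)$. Hence $\chi\le\sqrt K\sum_{j\ge1}(2K)^{-j}\le K^{-1/2}$. ∎

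### A.2 Characterizing Interdependence between Gradients

Let $\bar n_t^x=\frac1K\sum_k\mathsf n(p_t^{x,(k)})$, and define $\bar n_t^y,\bar n_t^v$ likewise. Mixing preserves averages, so
$$\bar x_{t+1}=\bar x_t-\eta_x\bar n_t^x,\qquad \bar y_{t+1}=\bar y_t-\eta_y\bar n_t^y,\qquad \bar v_{t+1}=\bar v_t-\eta_v\Big(\frac{\bar v_t}{2\kappa}+\bar n_t^v\Big).$$
By induction, $\|\bar v_t\|\le2\kappa$. As in [22], the inequality $\langle h,\mathsf n(p)\rangle\ge\|p\|-\|p-h\|$ gives
$$\Big\langle h,\frac1K\sum_k\mathsf n(p^{(k)})\Big\rangle\ge\|h\|-\frac2K\sum_k\|p^{(k)}-h\|. \tag{A.2}$$

Let $\mathcal E_t^x$, $\mathcal E_t^v$ and $\mathcal E_t^y$ be the averages over $k$ of
$$\|p_t^{x,(k)}-\nabla_1\mathcal L(\bar w_t,\bar v_t)\|,\qquad\|p_t^{v,(k)}-\nabla_2\mathcal L(\bar w_t,\bar v_t)\|,\qquad\|p_t^{y,(k)}-\nabla_2g(\bar w_t)\|.$$
Put $G_t=\|\nabla_2g(\bar w_t)\|$, $\mathcal G_t=g(\bar w_t)-g^*(\bar x_t)$ and $V_t=V(\bar w_t,\bar v_t)$. Let $m_t$ attain $V_t$, and set $d_t=\|\bar w_t-m_t\|$ and $e_t=\nabla_2\mathcal L(m_t,\bar v_t)$.

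**Lemma A.6.** *On every sample path,*
$$\mathcal G_{t+1}\le\mathcal G_t-\eta_y\big(\tfrac12G_t-2\mathcal E_t^y-\eta_y\big), \tag{A.3}$$
$$V_{t+1}\le V_t-\eta_v\big(\tfrac13\|e_t\|-14\kappa^2G_t-2\mathcal E_t^v-3\eta_v\big), \tag{A.4}$$
$$\Phi(\bar x_{t+1})\le\Phi(\bar x_t)-\eta_x\big(\|\nabla\Phi(\bar x_t)\|-4\kappa\|e_t\|-24\kappa^3G_t-2\mathcal E_t^x-2\kappa^3\eta_x\big). \tag{A.5}$$

*Proof of (A.3).* Let $h=\bar x_{t+1}-\bar x_t$. Choose $y'\in Y^*(\bar x_{t+1})$ with $\|y'-\bar y_t\|\le\kappa(G_t+\eta_x)$. Expanding $g(\cdot,y')$ at $\bar x_t$ gives
$$g^*(\bar x_{t+1})\ge g^*(\bar x_t)+\langle\nabla_1g(\bar w_t),h\rangle-\kappa\eta_x(G_t+\eta_x)-\tfrac12\eta_x^2.$$
Smoothness and (A.2) give
$$g(\bar w_{t+1})\le g(\bar w_t)+\langle\nabla_1g(\bar w_t),h\rangle-\eta_y(G_t-2\mathcal E_t^y)+\tfrac12(\eta_x^2+\eta_y^2).$$
Subtract, and use $\kappa\eta_x=\eta_y/2$ and $(\kappa+1)\eta_x^2\le\eta_y^2/2$.

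*Proof of (A.4).* The quadratic $\frac\kappa2Q(m_t,\cdot)^2$ has gradient $e_t$ at $\bar v_t$ and Hessian $H_{m_t}\preceq I$. Since $H_{m_t}\succeq0$,
$$\langle e_t,\bar v_t\rangle\ge\langle e_t,v_{m_t}\rangle\ge-\kappa\|e_t\|.$$
Also $\|e_t-\nabla_2\mathcal L(\bar w_t,\bar v_t)\|\le3\kappa d_t$, so (A.2) gives $\langle e_t,\bar n_t^v\rangle\ge\|e_t\|-6\kappa d_t-2\mathcal E_t^v$. As $\|\bar v_{t+1}-\bar v_t\|\le2\eta_v$,
$$\tfrac\kappa2Q(m_t,\bar v_{t+1})^2\le\tfrac\kappa2Q(m_t,\bar v_t)^2-\eta_v\big(\tfrac12\|e_t\|-6\kappa d_t-2\mathcal E_t^v\big)+2\eta_v^2.$$
Use $m_t$ as a candidate in the minimum defining $V_{t+1}$. Since $\|\bar w_{t+1}-\bar w_t\|\le2\eta_y$, the distance term increases by at most
$$3200\kappa^3\eta_y(d_t+\eta_y)\le\eta_v\kappa d_t+\eta_v^2.$$
Finally, (A.1) gives $7\kappa d_t\le14\kappa^2G_t+\frac7{60}\|e_t\|$, and $\frac12-\frac7{60}\ge\frac13$.

*Proof of (A.5).* Choose $\pi=(\bar x_t,y)\in\mathcal M$ within $\kappa G_t$ of $\bar w_t$. Lemma A.3(4) at $\pi$ and (A.1) give
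$$\|\nabla_1\mathcal L(\bar w_t,\bar v_t)-\nabla\Phi(\bar x_t)\|\le3\kappa^2G_t+\kappa\big(\|e_t\|+3\kappa d_t+3\kappa^2G_t\big)\le2\kappa\|e_t\|+12\kappa^3G_t.$$
Now apply Lemma A.3(3), and (A.2) with $h=\nabla\Phi(\bar x_t)$. ∎

**Lemma A.7.** *On every sample path,*
$$\frac1T\sum_{t<T}\|\nabla\Phi(\bar x_t)\|\lesssim\frac{\Delta}{\eta_xT}+\kappa^4\eta_x+\frac1T\sum_{t<T}\big(\mathcal E_t^x+\kappa\mathcal E_t^v+\kappa^3\mathcal E_t^y\big).$$

*Proof.* Both $\mathcal G_t$ and $V_t$ are nonnegative. Sum (A.3) to bound $\sum_tG_t$, then sum (A.4) to bound $\sum_t\|e_t\|$, and insert both bounds in the sum of (A.5). The step-size terms are of order $\kappa^3\eta_y+\kappa\eta_v\lesssim\kappa^4\eta_x$. The initial values contribute a constant multiple of
$$\frac1T\Big(\frac{\Phi(x_0)-\inf\Phi}{\eta_x}+\frac{\kappa^3\mathcal G_0}{\eta_y}+\frac{\kappa V_0}{\eta_v}\Big).$$
Since $Q(m,0)\le1$, Lemma A.1 gives $V_0\le\kappa/2+1600\kappa^4\mathcal G_0$. The last display is therefore $\lesssim\Delta/(\eta_xT)$. ∎

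### A.3 Bounding Consecutive Updates

**Lemma A.8.** *For all $k$ and $t$,*
$$\|w_t^{(k)}-\bar w_t\|\le2\chi\eta_y,\qquad\|v_t^{(k)}-\bar v_t\|\le\chi\eta_v,\qquad\|v_t^{(k)}\|\le4\kappa,$$
$$\|w_{t+1}^{(k)}-w_t^{(k)}\|\le4\tau\eta_y,\qquad\|v_{t+1}^{(k)}-v_t^{(k)}\|\le2\tau\eta_v.$$

*Proof.* Unrolling the update from the common starting point gives
$$v_t^{(k)}-\bar v_t=-\eta_v\sum_{j<t}\Big(1-\frac{\eta_v}{2\kappa}\Big)^{t-1-j}\sum_i(W^{t-j}-\Pi)_{ki}\,\mathsf n(p_j^{v,(i)}),$$
which has norm at most $\chi\eta_v$. The same formula without the decay factor applies to $x$ and $y$. The other bounds follow from the averaged updates and $\chi\eta_v\le2$. ∎

**Lemma A.9.** *For $\|v\|\le4\kappa$, omitting the superscript $k$,*
$$\|D(w,v)-\nabla^2g(w)(0,v)\|\le8\kappa^2\delta,$$
$$\|D(w,v)-D(w,v')\|\le\|v-v'\|,\qquad\|D(w,v)-D(w',v)\|\le4\kappa\|w-w'\|.$$
*Under Assumption 3.3, the second inequality holds for $D(\cdot,\cdot;\zeta)$ in $L^2$. If $r>1$, the third holds in $L^r$.*

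*Proof.* The second inequality is gradient smoothness. The other two follow from $D(w,v)=\int_0^1\nabla^2g(x,y+t\delta v)(0,v)\,dt$, with Minkowski's inequality in the sample case. ∎

### A.4 Bounding Gradient Errors

Let $n=KB$. On each worker define
$$\varepsilon_t^a=a_t-\nabla f^{(k)}(w_t),\qquad\varepsilon_t^b=b_t-D^{(k)}(w_t,v_t),\qquad\varepsilon_t^c=c_t-\nabla_2g^{(k)}(w_t).$$

**Lemma A.10.** *For all $t$,*
$$\mathbb E\|\bar\varepsilon_t^a\|+\mathbb E\|\bar\varepsilon_t^c\|\lesssim\sigma(KB_0)^{-1/s'}+\sigma\Big(\frac{\gamma_1}n\Big)^{1/s'}+\frac{\tau\eta_y}{\sqrt{\gamma_1n}},$$
$$\mathbb E\|\bar\varepsilon_t^b\|\lesssim\kappa\sqrt{\frac{\gamma_2}n}+\frac{\tau\eta_v}{\sqrt{\gamma_2n}}+\kappa\tau\eta_y\gamma_2^{-1/r}n^{1/r-1}.$$
*For $t\ge1$, on each worker,*
$$\mathbb E\|a_t-a_{t-1}\|+\mathbb E\|c_t-c_{t-1}\|\lesssim\tau\eta_y+\gamma_1\sigma B^{-1/s'},\qquad\mathbb E\|b_t-b_{t-1}\|\lesssim\tau\eta_v+\gamma_2\kappa B^{-1/2}.$$

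*Proof.* Each error obeys a recursion
$$\varepsilon_t=(1-\gamma)\varepsilon_{t-1}+\gamma Z_t+(1-\gamma)(Z_t'+Z_t''). \tag{A.6}$$
For $a$, the terms are $Z_t=(\nabla\hat f-\nabla f^{(k)})(w_t)$, $Z_t'=Z_t-(\nabla\hat f-\nabla f^{(k)})(w_{t-1})$ and $Z_t''=0$. The terms for $c$ are analogous. For $b$ they are
$$\begin{aligned}
Z_t&=(\hat D-D)(w_t,v_t),\qquad Z_t'=Z_t-(\hat D-D)(w_t,v_{t-1}),\\
Z_t''&=\hat D(w_t,v_{t-1})-\hat D(w_t^-,v_{t-1})-D(w_t,v_{t-1})+D(w_{t-1},v_{t-1}).
\end{aligned}$$

Say that a term has *type* $(q,\nu)$ if it is a batch average of vectors that, given the past, are independent across samples and workers, have $L^q$ norm $\lesssim\nu$, and have mean zero when $q>1$. Lemmas A.8 and A.9, with $D(w,0;\zeta)=0$, give the following types.

| Estimator | $Z_t$ | $Z_t'$ | $Z_t''$ |
|---|---|---|---|
| $a,c$ | $(s,\sigma)$ | $(2,\tau\eta_y)$ | zero |
| $b$ | $(2,\kappa)$ | $(2,\tau\eta_v)$ | $(r,\kappa\tau\eta_y)$ |

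When $r=1$, the two sample terms in $Z_t''$ cancel, so no sample Hessian is needed.

For a term of type $(q,\nu)$, order its summands by time, worker and sample. Lemma A.2 gives
$$\mathbb E\Big\|\frac1K\sum_k\sum_{j=1}^t(1-\gamma)^{t-j}Z_j^{(k)}\Big\|\lesssim\nu\,\gamma^{-1/q}n^{1/q-1}.$$
It also bounds the initial averaged errors of $a$ and $c$ by $O(\sigma(KB_0)^{-1/s'})$. We have $\varepsilon_0^b=0$ because $v_0=0$. Unrolling (A.6) proves the first two bounds.

Now fix one worker. Let $z_1$ bound $\mathbb E\|\varepsilon_0\|$ and all $\mathbb E\|Z_t\|$, and let $z_2$ bound all $(1-\gamma)\mathbb E\|Z_t'+Z_t''\|$. Induction in (A.6) gives $\mathbb E\|\varepsilon_t\|\le z_1+z_2/\gamma$, and hence
$$\mathbb E\|\varepsilon_t-\varepsilon_{t-1}\|\le2\gamma z_1+2z_2.$$
Up to constants, we may take $(z_1,z_2)=(\sigma B^{-1/s'},\tau\eta_y)$ for $a$ and $c$, since $B_0\ge B$. For $b$ we may take $(\kappa B^{-1/2},\tau\eta_v)$, since $\kappa\eta_y\le\eta_v$. The quantities being estimated move by $O(\tau\eta_y)$ and $O(\tau\eta_v)$ per step, respectively. This proves the remaining bounds. ∎

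### A.5 Bounding Consensus Errors

**Lemma A.11.** *We have $\bar p_t=\bar u_t$. In each block separately,*
$$\frac1T\sum_{t<T}\max_k\mathbb E\|p_t^{(k)}-\bar p_t\|\lesssim\chi\Big(\frac{G_{\rm init}}T+\sup_{t\ge1,\,k}\mathbb E\|u_t^{(k)}-u_{t-1}^{(k)}\|\Big).$$

*Proof.* Averaging Step 4 gives the first claim. Unrolling it gives
$$p_t^{(k)}-\bar p_t=\sum_{j=0}^t\sum_i(W^{t-j+1}-\Pi)_{ki}\big(u_j^{(i)}-u_{j-1}^{(i)}\big).$$
Take norms and expectations, sum over $t$, and use $\mathbb E\|u_0^{(i)}\|\le2G_{\rm init}$. ∎

### A.6 Proof of Theorems 4.1 and 4.2

Each $\mathcal E_t$ is at most the sum of a consensus error, an averaged estimator error and a bias. The bias comes from the finite difference and from evaluating at local rather than averaged iterates. By Lemmas A.8 and A.9, it is $O(\chi\eta_v+\kappa^2\delta)$ in the $x$ and $v$ blocks and $O(\chi\eta_y)$ in the $y$ block.

Insert Lemmas A.10 and A.11 into Lemma A.7. Since $\eta_y\asymp\kappa\eta_x$ and $\eta_v\asymp\kappa^3\eta_x$,
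$$\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\bar x_t)\|\lesssim{}&\frac\Delta{\eta_xT}+\kappa^3\delta+\frac{\chi\kappa^3G_{\rm init}}T+\kappa^4\tau\eta_x\Gamma\\
&+\kappa^3\sigma\Big[(KB_0)^{-1/s'}+(\gamma_1/n)^{1/s'}+\chi\gamma_1B^{-1/s'}\Big]\\
&+\kappa^2\Big[(\gamma_2/n)^{1/2}+\chi\gamma_2B^{-1/2}\Big],
\end{aligned} \tag{A.7}$$
where $\Gamma=\tau+(\gamma_1n)^{-1/2}+(\gamma_2n)^{-1/2}+\kappa^{-1}\gamma_2^{-1/r}n^{1/r-1}$.

*Proof of Theorem 4.1.* The first two terms of (A.7) are each at most $\epsilon$. The third is at most $G_{\rm init}\epsilon^2/(\kappa\Delta)\le\epsilon$. From $1/\gamma_i\le1+N_i/n$ we get $\Gamma\lesssim\tau+S/n$, so the fourth is $O(\epsilon)$.

Next use $\kappa^3\sigma=\epsilon N_1^{1/s'}$, $\kappa^2=\epsilon N_2^{1/2}$ and $N_i/n\le1/\gamma_i$. The last two lines are at most
$$\epsilon\big(3+\chi K^{1/s'}\gamma_1^{1/s}+\chi\sqrt{K\gamma_2}\big)\le\epsilon\big(3+\chi\sqrt{K\gamma_1}+\chi\sqrt{K\gamma_2}\big).$$
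In case (a), $\chi^2K\le1$. In case (b), $\chi^2K\gamma_i\le\tau^2K^2/N_i\le1$. This proves the accuracy claim in both cases.

Finally, $T_0\ge1$, so $T\lesssim T_0\tau(\tau+S/n)$. In case (a), $\tau\le2$ and $n\ge S$, so $T\lesssim T_0$. Each worker draws at most $B_0+TB$ samples, and each iteration mixes twice. In case (b), $\tau\le S/K$, so $T\lesssim T_0\tau S/K$. ∎

*Proof of Theorem 4.2.* With $\gamma_1=\gamma_2=1$, the terms $Z'$ and $Z''$ disappear from (A.6). By Assumption 3.2, the term $Z_t$ for $b$ has type $(s,\sigma/\delta)$. Assumption 3.3 was used nowhere else.

Thus (A.7) holds with $\Gamma=\tau$ and with its last line replaced by $(\kappa\sigma/\delta)(n^{-1/s'}+\chi B^{-1/s'})$. Since $\chi B^{-1/s'}\le n^{-1/s'}\le\epsilon^2/(\kappa^4\sigma)$, every term is $O(\epsilon)$. ∎

## Appendix B. Proof of the Lower Bounds

We use chains that reveal their coordinates one at a time, radial compression of queries, and rare Bernoulli samples, following [26, 27]. The construction has a depth parameter $J$. Parts (a), (b) and (d) use $J=1$, which is an ordinary chain. Part (c) nests chains at $J$ scales, so that the whole hard function fits into the lower level. Constants may depend on $J$, but not on the chain length or the dimension.

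### B.1 The Hard Function

Fix a smooth even function $\omega$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Fix a smooth nonincreasing $\beta$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Put
$$\phi(t)=(t+2)\omega(t),\qquad\psi(t)=t\,\omega(t),\qquad\Lambda(t)=C_1\int_{-\infty}^t(1-\omega(2u))\,\omega(u/4)\,du,$$
where $C_1=1+\sup|\phi'|+\sup|\omega'|$. Both $\phi$ and $\Lambda$ are bounded and nonnegative. The function $\Lambda$ is nondecreasing, is constant on $[-\frac12,\frac12]$, and has slope $C_1$ for $1\le|t|\le4$.

Take an ordered tree of depth $J$ in which every internal node has $L$ children. Each non-root node $i$ carries a coordinate $z_i$. Write $|i|$, $\mathrm{pa}(i)$, $\mathrm{ch}(i)$ and $\mathrm{el}(i)$ for its depth, parent, children and elder siblings. Number the leaves $1,\dots,L^J$ in order. The *rank* of a node is the number of the last leaf in its subtree.

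For a set $I$ of nodes, define the gate $\Theta_I=\omega(2\sum_{i\in I}\beta(z_i)^2)$. It is nondecreasing in each coordinate. It equals $1$ if $z_i\ge4$ for all $i\in I$, and it vanishes if $z_i\le3$ for some $i\in I$.

Let $C_0=1+\sup\Lambda+\sup\phi$, $\theta=\sqrt{C_0L}$ and $t_j=\theta^{J-j}$. Define $U_\nu=0$ at leaves, and otherwise
$$U_\nu=\sum_{i\in\mathrm{ch}(\nu)}\Big[\Lambda(z_i)+\Theta_{\mathrm{el}(i)}\big(\Theta_{\mathrm{ch}(i)}\phi(z_i)+\theta^{-2}\omega(z_i)U_i\big)\Big].$$
By induction, $0\le U_\nu\le\theta^2$. With $\Omega_{\rm root}=1$ and $\Omega_i=\Omega_{\mathrm{pa}(i)}\Theta_{\mathrm{el}(i)}\omega(z_i)$, the recursion expands to
$$t_1^2U_{\rm root}=\sum_it_{|i|}^2\,\Omega_{\mathrm{pa}(i)}\big[\Lambda(z_i)+\Theta_{\mathrm{el}(i)}\Theta_{\mathrm{ch}(i)}\phi(z_i)\big].$$
Let $P_l$ be the $\phi$-term of leaf $l$, and let $P=\sum_lP_l$. Let $F_j$ be the sum of all remaining terms of depth $j$.

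The variable $x$ has a block of $M$ entries for each non-root node $i$, with a hidden index $\iota_i\in\{1,\dots,M\}$. Put
$$\rho(x)=\omega(\|x\|^2/R^2)\,x,\qquad z_i(x)=\rho(x)_{i,\iota_i}/t_{|i|},\qquad F(x)=\tfrac1{16}\|x\|^2-\sum_jF_j-P.$$
We regard $F_j$ and $P$ as functions of $x$ through $z(x)$.

**Lemma B.1.** *If $R$ is large enough in terms of $J$ and $L$, the following hold.*

1. *For $0\le k\le3$, $\|\nabla^kF_j\|=O(\theta^5t_j^{2-k})$, and every subsum of the $P_l$ has $k$-th derivative $O(1)$. If $J=1$, the second and third derivatives of $F_1$ are $O(1)$.*
2. *$F(0)-\inf F\le\theta^{2J}$.*
3. *If $z_i(x)<4$ for some child $i$ of the root, then $\|\nabla F(x)\|\ge\frac12$.*
4. *Consider the set where $|z_i|<\frac12$ for all nodes of rank above $c$. There, all $F_j$ and all $P_l$ with $l\ne c+1$ depend only on coordinates of rank at most $c$. The term $P_{c+1}$ depends only on those of rank at most $c+1$.*

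*Proof.* (1) Work first in the variables $z$. On the support of $\Theta_I$, the sum $\sum_{i\in I}\beta(z_i)^2$ is at most $1$, so its gradient has norm at most $2\sup|\beta'|$. Its higher derivatives are diagonal tensors with bounded entries. Hence gates have $O(1)$ derivatives up to order three.

The paths from the root to two distinct nodes of equal depth split at a pair of siblings. Let $a$ be the elder one. One of the two functions $\Omega$ is supported in $\{z_a\le2\}$ and the other in $\{z_a\ge3\}$. So the $\Omega_i$ of a given depth have disjoint supports, and the same is true of the $P_l$.

It follows that subsums of the $P_l$ have $O(1)$ derivatives in $z$, and $F_j$ has $O(Lt_j^2)$ derivatives in $z$. Every coordinate appearing in $F_j$ has scale at least $t_j/\theta$, which gives $O(\theta^5t_j^{2-k})$ after rescaling. For $J=1$, the function $F_1=\sum_i\Lambda(z_i)$ is separable. Finally, $\|\nabla^k\rho\|=O(R^{1-k})$ in every dimension, so composition with $\rho$ preserves these bounds for large $R$.

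(2) This follows from $0\le t_1^2U_{\rm root}\le\theta^{2J}$.

(3) If $\|x\|\ge R$, the gradient of the quadratic term dominates, by (1). Otherwise $\rho$ is the identity near $x$. Start at the eldest child $i$ of the root with $z_i<4$. While $|z_i|\le1$ and $i$ has a child with coordinate below $4$, move to the eldest such child.

At the final node, $\Omega_{\mathrm{pa}(i)}=\Theta_{\mathrm{el}(i)}=1$, and either $|z_i|>1$ or $\Theta_{\mathrm{ch}(i)}=1$. The gates containing $z_i$ are nondecreasing and multiply nonnegative factors. Therefore
$$\frac{\partial F}{\partial x_{i,\iota_i}}\le t_{|i|}\Big(\frac{z_i}8-\big[\Lambda'(z_i)+\Theta_{\mathrm{ch}(i)}\phi'(z_i)+\theta^{-2}U_i\,\omega'(z_i)\big]\Big).$$
The bracket is at least $1$ for $-4\le z_i<4$, and it is nonnegative for $z_i<-4$. In both cases the derivative is at most $-\frac12$.

(4) The functions $\Lambda,\omega,\beta$ are constant on $(-\frac12,\frac12)$. So a coordinate $z_i$ of rank above $c$ can matter only through $\phi(z_i)$. If $i$ is internal, its last child has the same rank, and $\Theta_{\mathrm{ch}(i)}=0$. If $i$ is leaf $l>c+1$, then $i$ or one of its ancestors has an elder sibling of rank $l-1>c$, and the corresponding gate vanishes. ∎

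### B.2 Bounding the Progress of an Algorithm

**Lemma B.2.** *Let $\xi$ be Bernoulli with mean $p$. Suppose that the sample losses are fixed smooth functions of $x$, $y$, the values $F_j(x/h)$, and $\xi P(x/h)$. Suppose also that $\Phi(x)=8\epsilon hF(x/h)$. If $M$ is large enough, every algorithm using $N\le L^J/(4p)$ samples has $\mathbb E\|\nabla\Phi(\hat x)\|\ge2\epsilon$ for some choice of hidden indices.*

*Proof.* Draw the indices independently and uniformly. Condition on the Bernoulli variables and on the algorithm's random seed. Let $c_t$ count the successes among the first $t$ samples.

Define a simulated run in which query $t$ is answered after replacing $z_i(\cdot)$ by $0$ for all nodes of rank above $c_t$. Treat the output as query $N+1$. In this run, the points of query $t$ are independent of the indices of rank above $c_{t-1}$.

Since $\|\rho\|^2\le2R^2$, at most $8R^2$ entries of $\rho(x/h)$ have magnitude at least $\frac12$. So, except with probability $32(N+1)R^2/M$, the points of every query $t$ satisfy $|z_i(x/h)|<\frac12$ for all ranks above $c_{t-1}$. Choose $M$ to make this probability at most $\frac14$. Outside the exceptional event, Lemma B.1(4) shows that every simulated answer is correct, so the real and simulated runs coincide.

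Markov's inequality gives $\Pr(c_N\ge L^J)\le\frac14$. Hence, with probability at least $\frac12$, the last child of the root has $|z_i(\hat x/h)|<\frac12$. Lemma B.1(3) then gives $\|\nabla\Phi(\hat x)\|\ge4\epsilon$. ∎

### B.3 Proof of Theorem 4.3

Every instance starts at $x_0=0$ and $y_0=y^*(0)$, which does not depend on the hidden data. In every instance, $g$ is $\frac12$-strongly convex in $y$ and $f$ is affine in $y$. Thus $g+\delta f$ is $\frac12$-PL. In parts (a)–(c), all workers have the same losses.

Put $\alpha=C\epsilon$, where $C$ is large compared with the constants in Lemma B.1. We use $\|\xi/p\|_{L^q}=p^{1/q-1}$, and the fact that centering at most doubles this norm.

When $J=1$, put $A=\frac1{16}\|\cdot\|^2-F_1$ and $L=\lfloor\Delta/(16C_0\epsilon h)\rfloor$. Then $\Phi=8\epsilon hF(\cdot/h)$ has initial gap at most $\Delta/2\le\Delta-\mu$, as required.

**Part (a), first term.** Let $p=(\alpha/\sigma)^{s'}$, $g=y^2/2$ and $f(x,y;\xi)=x^2/2\pm8\epsilon(\xi/p)x$, with scalar $x$. All assumptions hold. With at most $1/(4p)$ samples, no success occurs with probability at least $\frac34$. In that event the output is independent of the sign, and $|\Phi'(\hat x)|$ averages at least $8\epsilon$ over the two signs. So $\Omega(1/p)$ samples are necessary.

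**Part (a), second term.** Keep $p$ and $g$. Let $J=1$, $h=\alpha p^{-1/2}\ge1$, and
$$f(x,y;\xi)=8\epsilon h\Big(A-\frac\xi pP\Big)(x/h).$$
The noise has $L^s$ norm $O(\epsilon p^{-1/s'})\le\sigma$. The sample gradients and Hessians have $L^2$ Lipschitz constants $O(\epsilon p^{-1/2}/h)\le1$. If $L\ge1$, Lemma B.2 gives $\Omega(L/p)=\Omega(\Delta\epsilon^{-2}p^{-1/2})$. If $L=0$, this quantity is $O(1/p)$ and is covered by the first term.

**Part (a), third term.** Let $J=1$ and $\alpha\le h\le1$. Following the coupling idea of [11, 12], set
$$f(x,y)=8\epsilon hA(x/h)+y,\qquad g(x,y;\xi)=\frac{y^2}2+\frac\xi p\,8\epsilon h^2\psi(y/h)P(x/h). \tag{B.1}$$
The gradient of $f$ is $1$-Lipschitz. Without the factor $\xi/p$, the coupling has $k$-th derivative $O(\epsilon h^{2-k})$ for $k\le3$. For small $\epsilon$, the mean $g$ is therefore $\frac12$-strongly convex in $y$. Its minimizer is $y^*(x)=-8\epsilon hP(x/h)$, since this point lies in $[-h,h]$, where $\psi(y/h)=y/h$. Hence $\Phi=8\epsilon hF(\cdot/h)$.

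The noise bound, mean-square smoothness and the $L^r$ Hessian condition hold, respectively, if
$$\alpha hp^{-1/s'}\le\sigma,\qquad\alpha p^{-1/2}\le1,\qquad\alpha h^{-1}p^{1/r-1}\le1. \tag{B.2}$$
All three are satisfied by $p=\alpha^2$ and $h=\alpha^{2/r-1}$. Lemma B.2 gives $\Omega(L/p)=\Omega(\Delta\epsilon^{-2-2/r})$.

**Part (b).** Use (B.1) with $h=\alpha$ and $p=(\alpha h/\sigma)^{s'}$. The first condition in (B.2) holds. The $L^1$ smoothness conditions hold because $\mathbb E[\xi/p]=1$. Lemma B.2 gives the stated bound.

**Part (c).** The instances for the first two terms of (a) already meet the extra requirements. It remains to replace (B.1), in which the Lipschitz constant of $\nabla^2f$ can be large.

Fix $J$, and put $L=\lceil\epsilon^{-2/(J+5)}\rceil$ and $h=\alpha\theta^5$. Then $\theta\asymp\epsilon^{-1/(J+5)}$ and $h\asymp\epsilon^{J/(J+5)}$. For $y\in\mathbb R^J$, let
$$f(x,y)=\frac{\epsilon}{2h}\|x\|^2+\frac1J\sum_jy_j,$$
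$$g(x,y;\xi)=\frac{\|y\|^2}2+8J\epsilon h^2\Big[\sum_jt_j\,\psi\Big(\frac{y_j}{ht_j}\Big)F_j(x/h)+\frac\xi p\,\psi\Big(\frac{y_J}h\Big)P(x/h)\Big].$$
Now $f$ has a constant Hessian. By Lemma B.1(1), the $j$-th deterministic coupling has $k$-th derivative $O(\epsilon\theta^5h^{2-k}t_j^{3-k})$. Together these couplings have Hessian $O(\epsilon\theta^{J+4})=o(1)$ and third derivative $O(\epsilon/\alpha)\le1$. The random coupling obeys the same bounds as in (B.1). In particular, $g$ is $\frac12$-strongly convex in $y$ for small $\epsilon$.

The point with coordinates
$$y_j^*=-8J\epsilon h\,(F_j+\mathbf 1_{j=J}P)(x/h)$$
satisfies $|y_j^*|/(ht_j)=O(\epsilon\theta^{J+4})=o(1)$. It lies where each $\psi$ is linear, so it is the minimizer. Hence $\Phi=8\epsilon hF(\cdot/h)$, with initial gap $O(\epsilon^2\theta^{2J+5})=o(1)$.

Choose $p=\alpha^2$ for mean-square smoothness, and $p=(\alpha h/\sigma)^{s'}$ for $L^1$ smoothness. Lemma B.2 gives the bound $\Omega(L^J/p)$. Its exponents in $1/\epsilon$ are, respectively,
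$$\frac{2J}{J+5}+2\qquad\text{and}\qquad\frac{2J}{J+5}+s'\Big(1+\frac J{J+5}\Big).$$
These tend to $4$ and $2+2s'$ as $J\to\infty$.

**Part (d).** We split the chain across the network, as in [24, 25]. Let $E$ be the identity minus one quarter of the path Laplacian, so that $1-\lambda=\sin^2(\pi/2K)$. Take $J=1$, $h=\alpha$ and $g^{(k)}=y^2/2$. Workers in the first third of the path hold
$$f^{(k)}(x,y)=8\epsilon h\Big(\tfrac32A-3\sum_{l\text{ odd}}P_l\Big)(x/h).$$
Workers in the last third hold the same function with even $l$, and the middle workers hold zero. The assumptions hold, and $\Phi=8\epsilon hF(\cdot/h)$.

Let phase $l$ consist of the queries made after $t$ rounds, for $(l-1)K/3\le t<lK/3$. In the simulated phase $l$, the end that holds $P_l$ is answered with all coordinates beyond $l$ set to zero. The other end is answered with all coordinates beyond $l-1$ set to zero.

Information cannot cross the middle third within one phase. So the queries at the two ends depend only on the first $l$ and the first $l-1$ hidden indices, respectively. The first of these ends does not hold $P_{l+1}$, and the second does not hold $P_l$. By Lemma B.1(4) and the union bound in Lemma B.2, the real and simulated runs agree with probability at least $\frac34$, once $M$ is large relative to the query budget.

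With fewer than $(L-1)K/3$ rounds, the simulated output is independent of $\iota_L$. The same union bound then gives $|z_L(\hat x/h)|<\frac12$, so $\mathbb E\|\nabla\Phi(\hat x)\|\ge3\epsilon$. Hence $\Omega(LK)=\Omega(\Delta\epsilon^{-2}/\sqrt{1-\lambda})$ rounds are necessary. ∎
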